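\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,parskip}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Optimal Multi-bit Generative Watermarking Under Attacks and Worst-Case False-Alarm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study distortionless multi-bit watermarking of language models under a worst-case false-alarm constraint $\alpha$, when the text passes through an attack channel before it is decoded. Huang, Tian, and Narayanan determined the optimal miss-detection probability for unmodified text. We extend their formula to every attack. The extended formula is exact for all text distributions and all numbers of messages when $\alpha\le 1/s$, where $s$ is a combinatorial parameter of the attack that equals $1$ for unmodified text. It fails for some distribution whenever $\alpha>2/s$, but it is always within $\alpha/2$ of the optimum. This accuracy is achieved by a single token-by-token encoder, which does not know the attack and remains exactly optimal on unmodified text. The fraction of the optimal success probability that this encoder guarantees is the largest possible, and approximating the optimum beyond the limiting fraction $(1-e^{-\alpha})/\alpha$ is NP-hard.
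\end{abstract}

\section{Introduction}

Text produced by large language models (LLMs) is hard to tell from human writing, and watermarking is one of the main tools for tracing its origin. An inference-time watermark correlates the sampled tokens with a secret key. Some methods bias the token distribution \cite{kgw}, while distortionless methods preserve it \cite{kth,cgz}. A zero-bit watermark indicates only that a text was generated by the model. A multi-bit watermark \cite{yoo,arcmark,certmark} also carries a message, such as a user identifier. Since a text is often shortened or rewritten before it is examined, the message should survive such changes.

The optimal zero-bit watermark under a worst-case false-alarm constraint was found by B.~Huang et al.\ \cite{bhuang} and He et al.\ \cite{he24}. The former work also gives a linear program for zero-bit watermarks that must withstand a prescribed set of edits. For $T$ messages, text distribution $P_X$, and false-alarm level $\alpha$, He et al.\ \cite{he25} proved that the miss-detection probability is at least
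\begin{equation}\label{eq:old}
1-\sum_{x}\min\left(\tfrac{\alpha}{T},P_X(x)\right).
\end{equation}
Huang, Tian, and Narayanan \cite{htn} showed that deterministic decoders attain \eqref{eq:old} when $T$ is at most the number of texts. He et al.\ \cite{he26} attain it with randomized decoders over a range of $T$, and also allow distortion. These multi-bit results assume that the decoder sees the generated text unchanged. Robustness and the sequence-level optimality of token-by-token generation are both left open in \cite[Section 7.3]{htn}.

Attaining \eqref{eq:old} does not by itself give any robustness. There is an attack under which error-free decoding is possible, yet the encoders of \cite{htn} succeed with probability at most $1/T$. In this work we extend \eqref{eq:old} to an arbitrary attack channel and give two constructions. The first generates the text token by token and attains \eqref{eq:old} exactly. Under every attack it also retains the fraction
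\begin{equation}\label{eq:c}
c=c(\alpha,T):=\frac{1-(1-\alpha/T)^T}{\alpha}\ \ge\ \frac{1-e^{-\alpha}}{\alpha}\ \ge\ 1-\frac{\alpha}{2}
\end{equation}
of the optimal success probability. The second construction is adapted to the attack and is exactly optimal for all sufficiently small $\alpha$. For each attack, we determine within a factor of two the range of $\alpha$ in which the extended formula is always exact.

The closest work outside watermarking is that of Barman and Fawzi \cite{bf} on one-shot channel coding. Our lower bound is the meta-converse \cite{ppv,matthews} for $T/\alpha$ messages at a fixed input distribution. Barman and Fawzi obtained the constant \eqref{eq:c} when comparing the meta-converse with codes of size $T$, and we use their concavity argument and their tight example. Their problem has no false-alarm or distortion constraint, and their independently drawn codewords do not attain \eqref{eq:old} in general. The main new results here are the exactness criterion and the existence of one encoder that attains both \eqref{eq:old} and \eqref{eq:c}.

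Section 2 describes the system and Section 3 states the main theorem. Section 4 reduces the problem to the design of a random codebook, and Sections 5 and 6 give the two constructions. Section 7 discusses earlier schemes, sharpness, and adversarial attacks, and Section 8 concludes. Longer proofs are in the appendices.

Notation: We write $[a:b]=\{a,\ldots,b\}$ and $u_+=\max(u,0)$. The set $\cX$ consists of all texts of $L$ tokens from a finite vocabulary; an arbitrary finite set is the case $L=1$. For a vector $\nu$ on $\cX$ and $A\subseteq\cX$, let $\nu(A)=\sum_{x\in A}\nu(x)$. Throughout, $\alpha\in(0,1]$, $T\ge1$ is any integer, and $\mu:=TP_X$.

\section{System Description}

\subsection{Encoder, Attack, and Decoder}

We use the model of \cite{he25,htn}, with a channel inserted before the decoder.

\begin{definition}
An encoder consists of a random key $Z$, whose law does not depend on the message, and conditional distributions $P_m(\cdot\,|Z)$ on $\cX$ for $m\in[1:T]$. It is distortionless if $\E P_m(x|Z)=P_X(x)$ for all $m$ and $x$.
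\end{definition}

\begin{definition}
An attack is a channel $W$ from $\cX$ to a finite set $\cY$. Given the text $X$, the message, and the key, the attacked text $Y$ has law $W(\cdot\,|X)$. A decoder is a deterministic map $(Y,Z)\mapsto\gamma(Y,Z)\in[0:T]$, where $0$ means ``no watermark.''
\end{definition}

We allow real-valued keys for convenience. Replacing $Z$ by the table $\gamma(\cdot,Z)$, as in \cite[Section 4]{htn}, gives a finite key with the same error probabilities. An encoder is \emph{token-by-token} if it produces each token after a single query to the model, for the next-token distribution at the current prefix.

A \emph{prefix attack} keeps the first $K$ tokens, where $K\in[0:L]$ is random and independent of the text. It then appends a random continuation whose law depends only on the kept prefix. Truncation, regeneration of the ending, and the absence of an attack are all of this form.

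\subsection{Decoding Errors}

The miss-detection probability of message $m$ is $\beta_m=\Pr\{\gamma(Y,Z)\ne m\mid M=m\}$. Unwatermarked text is independent of the key and may have any distribution on $\cY$. The worst-case false-alarm probability is therefore
\[
\beta_0^*=\max_{y\in\cY}\Pr\{\gamma(y,Z)\ne0\}.
\]

\section{Main Theorem}

Let $\beta^*=\beta^*[\alpha,P_X,W]$ be the minimum of $\max_m\beta_m$ over distortionless encoders and decoders with $\beta_0^*\le\alpha$. In our formula, the single texts in \eqref{eq:old} are replaced by the level sets of the attack.

\begin{definition}[Level sets]
For $y\in\cY$ and $t\ge0$, let $A_{y,t}=\{x:W(y|x)>t\}$, and let $\cA(W)$ be the family of nonempty sets of this form. Each $A\in\cA(W)$ has the positive weight $w_A=\sum_y\int_0^\infty\one\{A_{y,t}=A\}\,dt$. Define
\[
\Psi=\Psi[\alpha,P_X,W]:=\sum_{A\in\cA(W)}w_A\min\left(\tfrac{\alpha}{T},P_X(A)\right).
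\]
\end{definition}

Since $\sum_{A\ni x}w_A=\sum_yW(y|x)=1$ for every $x$, we have $\Psi\le1$. The next parameter is a variant of the star number of Hanneke and Yang \cite{hy}.

\begin{definition}[Star number]
Sets $A_1,\ldots,A_s$ form a star if they have a common element and none is contained in the union of the others. The star number of a family is the size of its largest star. We write $s(W)$ for the star number of $\cA(W)$.
\end{definition}

A star cannot contain two nested sets, and the level sets of a single output $y$ are nested. Hence $s(W)\le d$ if every text has at most $d$ possible outputs. For a prefix attack and a fixed $y$, the value $W(y|x)$ is a nondecreasing function of the length of the common prefix of $x$ and $y$. Each level set then consists of all texts with a given prefix, so $s(W)=1$.

\begin{theorem}\label{thm:main}
Let $W$ be any attack.
\begin{enumerate}
\item[(a)] If $\alpha\le1/s(W)$, then for every $P_X$ and $T$,
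\begin{equation}\label{eq:main}
\beta^*[\alpha,P_X,W]=1-\sum_{A\in\cA(W)}w_A\min\left(\tfrac{\alpha}{T},P_X(A)\right).
\end{equation}
If $\alpha>2/s(W)$, then \eqref{eq:main} fails for $T=2$ and some $P_X$.
\item[(b)] For every $\alpha$, $P_X$, and $T$,
\[
1-\Psi\ \le\ \beta^*\ \le\ 1-c\Psi\ \le\ 1-\Psi+\alpha/2 .
\]
The bound $1-c\Psi$ is achieved by a token-by-token encoder that depends on neither $W$ nor $\alpha$. The same encoder attains \eqref{eq:main} for every prefix attack and every $\alpha$.
\end{enumerate}
\end{theorem}

Without an attack, the level sets are the singletons, each has weight one, and $s(W)=1$. Part (a) then reduces to \cite[Theorem 1]{htn}, without the assumption $T\le|\cX|$. We prove Theorem \ref{thm:main} in two halves.

\begin{theorem}[Converse Bound]\label{thm:conv}
We always have $\beta^*\ge1-\Psi$. If $\alpha>2/s(W)$, the inequality is strict for $T=2$ and some $P_X$.
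\end{theorem}

\begin{theorem}[Achievability]\label{thm:ach}
Fix $P_X$ and $T$.
\begin{enumerate}
\item[(A)] There is a distortionless token-by-token encoder such that, for every $W$ and $\alpha$, some decoder has $\beta_0^*\le\alpha$ and $\max_m\beta_m\le1-c\Psi$. For prefix attacks, $c$ may be replaced by $1$.
\item[(B)] If $\alpha\le1/s(W)$, some distortionless scheme has $\beta_0^*\le\alpha$ and $\max_m\beta_m\le1-\Psi$.
\end{enumerate}
\end{theorem}

\section{Scheme Representation via Random Codebooks}

\begin{definition}[Codebook]
A codebook is a random tuple $C=(X_1,\ldots,X_T)\in\cX^T$ with $\sum_j\Pr\{X_j=x\}=\mu(x)$ for all $x$. Its indices are called slots. Its hitting probabilities and its score are
\[
h(A)=\Pr\{X_j\in A\text{ for some }j\},\qquad
S(C)=\frac1T\sum_{A\in\cA(W)}w_A\min(\alpha,h(A)).
\]
\end{definition}

The expected number of entries in $A$ is $\mu(A)$. Consequently,
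\begin{equation}\label{eq:union}
h(A)\le\mu(A),\quad\text{with equality iff $A$ almost surely contains at most one entry.}
\end{equation}

A distortionless encoder induces a codebook: given $Z$, draw $X_m\sim P_m(\cdot\,|Z)$ independently for $m\in[1:T]$. Conversely, a codebook defines an encoder with key $(C,J,V)$. Here $J$ is uniform on $[1:T]$, $V$ is uniform on $[0,1)$, and the three components are independent. Message $m$ is assigned slot $m+J$ modulo $T$, and the encoder outputs the text in that slot. This text has law $\mu/T=P_X$. Only the decoder uses $V$.

\begin{prop}\label{prop:score}
If a distortionless encoder induces $C$, then every decoder with $\beta_0^*\le\alpha$ has $\max_m\beta_m\ge1-S(C)$. The encoder defined by a codebook $C$ has a decoder with $\beta_0^*\le\alpha$ and $\beta_m=1-S(C)$ for all $m$. Hence $\beta^*=1-\max_CS(C)$.
\end{prop}

\begin{proof}
Let $M_y=\max_jW(y|X_j)$, so that $\Pr\{M_y>t\}=h(A_{y,t})$. For the first statement, let $E_y$ be the event $\gamma(y,Z)\ne0$. Then
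\begin{align}
\sum_m(1-\beta_m)&=\sum_y\E\sum_mW(y|X_m)\one\{\gamma(y,Z)=m\}\le\sum_y\E[M_y\one_{E_y}]\notag\\
&=\sum_y\int_0^\infty\Pr\{E_y,\,M_y>t\}\,dt\le\sum_y\int_0^\infty\min(\alpha,h(A_{y,t}))\,dt=T\,S(C).\label{eq:layer}
\end{align}
For the second, choose $\tau_y$ and $\rho_y$ so that the event $E_y=\{M_y>\tau_y\}\cup\{M_y=\tau_y,V<\rho_y\}$ has probability $\alpha$. On $E_y$, decode $y$ to the message assigned to the first slot attaining $M_y$. Otherwise output $0$. The slot of each message is uniform and independent of $(C,V)$, so $1-\beta_m=\frac1T\sum_y\E[M_y\one_{E_y}]$. Every event $\{M_y>t\}$ either contains $E_y$ or is contained in it. The last inequality in \eqref{eq:layer} is therefore an equality. Finally, the maximum over $C$ exists because $S$ is continuous on the polytope of codebook laws.
\end{proof}

By \eqref{eq:union}, $S(C)\le\Psi$. Since the weights are positive, equality holds exactly when $C$ has the following property for $\cA=\cA(W)$.
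\begin{itemize}
\item \textbf{$\alpha$-capped hitting:}
\begin{equation}\label{eq:hit}
h(A)\ge\min(\alpha,\mu(A))\qquad\text{for all }A\in\cA.
\end{equation}
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The bound follows from Proposition \ref{prop:score} and $S(C)\le\Psi$. Suppose that $\alpha>2/s$, where $s=s(W)$, so that $s\ge3$. Take a star $A_1,\ldots,A_s$ with common element $x_0$, and choose $x_i\in A_i$ outside the other sets of the star. Let $T=2$, $P_X(x_0)=\delta$, and $P_X(x_i)=(1-\delta)/s$. For small $\delta>0$, we have $\mu(A_i)\le\alpha$ for all $i$.

If \eqref{eq:hit} held, then by \eqref{eq:union} almost surely no $A_i$ would contain both entries. With positive probability, however, one entry is $x_0$. The other entry lies in some $A_i$, and this set also contains $x_0$. Thus $\max_CS(C)<\Psi$.
\end{proof}

\section{Construction A: A Tree-Splitting Approach}

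\subsection{Splitting the Slots Along the Prefix Tree}

Write each token as a binary word of a fixed length, giving probability zero to unused words. The texts become leaves of a binary tree of depth $D$. We identify a node $v$ with the set of texts below it, denote its children by $v0$ and $v1$, and write
\[
\mu(v)=k_v+r_v,\qquad k_v=\lfloor\mu(v)\rfloor .
\]
All $T$ slots start at the root. A node holding $n_v\in\{k_v,k_v+1\}$ slots first reserves $k_{v0}$ and $k_{v1}$ of them for its children. This leaves $\ell\in\{0,1,2\}$ slots. If $\ell=2$, each child gets one more. If $\ell=1$, the extra slot goes to $v0$ with probability
\begin{equation}\label{eq:pi}
\pi_v=\begin{cases}r_{v0}/(r_{v0}+r_{v1}),&r_{v0}+r_{v1}<1,\\ (1-r_{v1})/(2-r_{v0}-r_{v1}),&r_{v0}+r_{v1}\ge1,\end{cases}
\end{equation}
and otherwise to $v1$, where $0/0:=0$. The choices at different nodes are independent. The lowest-numbered $n_{v0}$ slots move to $v0$ and the rest to $v1$. We let $X_j$ be the leaf reached by slot $j$.

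This rounding rule is the tree-based branching of Crisan and Lyons \cite{cl}. It is closely related to pivotal sampling \cite{dt} and dependent rounding \cite{srin}.

\begin{prop}\label{prop:tree}
The resulting tuple is a codebook, and
\begin{align}
h(v)&=\min(1,\mu(v))&&\text{for every node }v,\label{eq:node}\\
h(A)&\ge1-(1-P_X(A))^T&&\text{for every }A\subseteq\cX.\label{eq:any}
\end{align}
\end{prop}

Thus every prefix is hit as often as any codebook can hit it, and every set is hit at least as often as by $T$ independent samples. Inequalities such as \eqref{eq:any} are consequences of the negative dependence of pivotal sampling \cite{bj}. Appendix \ref{app:tree} gives a direct proof of the proposition.

The encoder needs to follow only its own slot, as in Algorithm \ref{alg:tree}. In place of $C$, the key holds independent uniform variables $U_{i,a}$ for $i\in[1:D]$ and $a\in[1:T]$. Occupied nodes of the same depth have different first slots $a$, so their choices are independent, as required. All masses needed within one token are obtained from the current prefix probability and one next-token distribution. The encoder thus makes $L$ model queries, whatever the value of $T$.

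\begin{algorithm}[h]
\caption{Token-by-token encoding of message $m$}\label{alg:tree}
\begin{algorithmic}[1]
\State $j\gets$ the slot $m+J$ modulo $T$; \ $v\gets$ root; \ $a\gets1$; \ $n_v\gets T$
\For{$i=1,\ldots,D$}
\State Compute $\mu(v0)$ and $\mu(v1)$
\State Split $n_v=n_{v0}+n_{v1}$, giving a single extra slot to $v0$ iff $U_{i,a}<\pi_v$
\If{$j<a+n_{v0}$} $v\gets v0$
\Else{} $a\gets a+n_{v0}$; \ $v\gets v1$
\EndIf
\EndFor
\State \textbf{Output:} the text $v$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:ach}(A)]
The function $p\mapsto1-(1-p)^T$ is concave and increasing on $[0,1]$. It vanishes at $0$ and equals $c\alpha\le\alpha$ at $\alpha/T$. Hence \eqref{eq:any} gives
\[
\min(\alpha,h(A))\ge c\,T\min\left(\tfrac{\alpha}{T},P_X(A)\right)
\]
for every $A$, and so $S(C)\ge c\Psi$. For a prefix attack, every level set is a node, so \eqref{eq:node} implies \eqref{eq:hit} and $S(C)=\Psi$. Proposition \ref{prop:score} supplies the decoder in both cases.
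\end{proof}

Without an attack, optimal decoding also takes $L$ model queries. The decoder follows $y$ down the tree. If the leaf holds a slot and $V\min(1,\mu(y))<\alpha$, it outputs the message of the first such slot, and otherwise it outputs $0$. By \eqref{eq:node}, it accepts $y$ with probability $\min(\alpha,\mu(y))$, which gives \eqref{eq:old}.

\subsection{Example of Construction A}

Take the example of \cite{htn}, with $T=3$, $\alpha=0.9$, and $P_X=(0.05,0.1,0.25,0.6)$. Let the root have children $\{1,2\}$ and $\{3,4\}$. The codebook has the following law.
\[
\begin{array}{c|ccccc}
C&(1,3,4)&(1,4,4)&(2,3,4)&(2,4,4)&(3,4,4)\\\hline
\text{probability}&4/60&5/60&8/60&10/60&33/60
\end{array}
\]
The four texts are hit with probabilities $0.15$, $0.3$, $0.75$, and $1$. Without an attack, the miss-detection probability is $1-(0.15+0.3+0.75+0.9)/3=0.3$, which agrees with \eqref{eq:old}.

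\section{Construction B: A Peeling Approach}

\subsection{Construction for a Given Attack}

Level sets that overlap without being nested cannot all be nodes of one tree. To handle them, we first show that a small amount of mass suffices to cover, up to level $\alpha$, all the sets through a given text.

\begin{lemma}\label{lem:peel}
Let $\cA$ be a family of subsets of $\cX$ with star number at most $s$. For every $x\in\cX$, there is a vector $\nu_x$ with $0\le\nu_x\le\mu$ and $\nu_x(\cX)\le s\alpha$ such that
\[
\nu_x(A)\ge\min(\alpha,\mu(A))\qquad\text{whenever }x\in A\in\cA .
\]
\end{lemma}

\begin{proof}
We grow a vector $\nu$ from $0$ during the time interval $[0,\alpha]$. Let $F=\{z:\nu(z)<\mu(z)\}$, and call $A\in\cA$ active if it contains $x$ and meets $F$. Choose an inclusion-minimal set $H\subseteq F$ that meets every active set. By minimality, each $z\in H$ has an active set $A_z$ with $A_z\cap H=\{z\}$. These sets form a star, so $|H|\le s$.

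Increase $\nu$ at unit rate at each point of $H$, and choose $H$ afresh whenever a point leaves $F$. This happens at most $|\cX|$ times. At time $\alpha$, we have $\nu\le\mu$ and $\nu(\cX)\le s\alpha$. A set that is still active has gained mass at rate at least one throughout, so $\nu(A)\ge\alpha$. Any other set containing $x$ is disjoint from $F$, so $\nu(A)=\mu(A)$.
\end{proof}

When $s\alpha\le1$, the mass of $\nu_x$ is at most the mass of one slot. We can therefore fill the slots greedily, removing $\nu_x$ from the remaining mass each time a text $x$ is chosen.

\begin{prop}\label{prop:peel}
If $\cA$ has star number at most $s$ and $s\alpha\le1$, then some codebook satisfies \eqref{eq:hit}.
\end{prop}

The proof is in Appendix \ref{app:peel}. Condition \eqref{eq:hit} is linear in the law of $C$, and the greedy procedure shows that this linear program has no certificate of infeasibility. This use of duality follows Carr and Vempala \cite{cv}. When all sets have $\mu(A)\le\alpha$, the statement is a fractional analogue of the equitable coloring theorem of Hajnal and Szemer\'edi \cite{hs}.

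Propositions \ref{prop:score} and \ref{prop:peel}, with $\cA=\cA(W)$, give Theorem \ref{thm:ach}(B). This completes the proof of Theorem \ref{thm:main}.

\subsection{Example of Construction B}

Suppose that the attack selects a window $[i:j]$ with probability $\rho_{ij}$ and outputs the excerpt $x_{i:j}$ together with its position. The level sets through $x$ are the sets $\{x':x'_{i:j}=x_{i:j}\}$. Those with the same $i$ are nested, so $s(W)\le L$. For $\alpha\le1/L$, every model and every $T$ therefore satisfy
\[
\beta^*=1-\sum_{i\le j}\rho_{ij}\sum_z\min\left(\tfrac{\alpha}{T},P_X\{x:x_{i:j}=z\}\right).
\]
Comparing with \eqref{eq:old}, the scheme performs as well as if the encoder had been told the window in advance. For texts of $1000$ tokens, this covers every $\alpha\le10^{-3}$.

\section{Discussion of the Constructions}

\subsection{Comparison with Earlier Constructions}

Let $P_X$ be uniform on $N\ge T^2/\alpha$ texts, where $T$ divides $N$. Algorithm 1 of \cite{htn} then partitions the texts into groups of size $T$. In both constructions of that paper, the key selects one group and assigns its texts to the $T$ messages. Consider the attack that outputs only the group of the text. Its output is determined by the key, so with any decoder some message succeeds with probability at most $1/T$. On the other hand, $s(W)=1$ and each group has probability at most $\alpha/T$, so $\beta^*=0$. Construction A has miss-detection probability at most $\alpha/2$ under this attack.

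Independent codewords satisfy \eqref{eq:any} but lose exactness. If $P_X$ is uniform on $T/\alpha$ texts and there is no attack, they succeed with probability $c$, whereas Construction A never errs.

\subsection{Sharpness of the Constants}

The factor $c$ is optimal as a bound on $\beta^*$ and as a guarantee for an encoder that does not know the attack. Its limit as $T\to\infty$ is optimal for efficient computation.

\begin{theorem}\label{thm:sharp}
Fix $\alpha$ and $\varepsilon>0$.
\begin{enumerate}
\item[(i)] For every $T$, there are $P_X$ and $W$ with $\Psi=1$ and $\beta^*\ge1-c-\varepsilon$.
\item[(ii)] For every $T$, there is a $P_X$ with the following property. For each distortionless encoder there is an attack with $\beta^*=0$ under which every decoder for that encoder with $\beta_0^*\le\alpha$ has $\max_m\beta_m\ge1-c-\varepsilon$.
\item[(iii)] Let $\alpha$ be rational and $(1-e^{-\alpha})/\alpha+\varepsilon<1$. Given $T$ and tables of $P_X$ and $W$, it is NP-hard to distinguish $\beta^*=0$ from $1-\beta^*\le(1-e^{-\alpha})/\alpha+\varepsilon$.
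\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:sharp}. By (iii), unless $\mathrm{P}=\mathrm{NP}$, no expression computable in polynomial time approximates $1-\beta^*$ with a better worst-case ratio than $\Psi$ does. The constants $1$ and $2$ in Theorem \ref{thm:main}(a) cannot be improved either, as Appendix \ref{app:const} shows.

\begin{prop}\label{prop:const}
If $s-1$ is a prime power, there is an attack with star number $s$ such that, for every $\alpha>1/(s-1+1/s)$, \eqref{eq:main} fails for some $P_X$ and $T$. For every $s\ge4$, there is an attack with star number $s$ such that \eqref{eq:main} holds for all $\alpha\le2/s$, $P_X$, and $T$.
\end{prop}

\subsection{Adversarial Extensions and Limitations}

The attack may also be chosen by an adversary who knows the scheme. The following two consequences are proved in Appendix \ref{app:adv}.

\begin{corollary}\label{cor:class}
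Suppose that one scheme must serve every attack in a nonempty compact convex set $\mathcal W$, and let $\Psi_0=\inf_{W\in\mathcal W}\Psi[\alpha,P_X,W]$. The optimal worst-case miss-detection probability is at least $1-\Psi_0$, and the encoder of Construction A achieves at most $1-c\Psi_0$. The optimum equals $1-\Psi_0$ if $\alpha\le1/s(W)$ for all $W\in\mathcal W$.
\end{corollary}

\begin{corollary}\label{cor:edit}
Suppose that an adversary may replace $x$ by any element of a set $\Gamma(x)\subseteq\cY$, where $1\le|\Gamma(x)|\le d$. If $\alpha\le1/d$, the optimal worst-case miss-detection probability is
\[
1-\max\Big\{a(\cX):\ 0\le a\le P_X,\ \sum_{x:\,y\in\Gamma(x)}a(x)\le\tfrac{\alpha}{T}\ \text{ for all }y\Big\},
\]
whether or not the adversary sees the key and the message.
\end{corollary}

Corollary \ref{cor:edit} is the multi-bit counterpart of the linear program of \cite{bhuang}.

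Some limitations remain. As in \cite{htn}, each key is used once, and the decoding table depends on $P_X$. We do not claim efficient algorithms for Construction B or for decoding under a general attack. When $s(W)$ is large, only Theorem \ref{thm:main}(b) applies at moderate $\alpha$. Its additive error of $\alpha/2$ does not determine the order of $\beta^*$ when $\beta^*$ is much smaller than $\alpha$.

\section{Conclusion}

We extended the optimal miss-detection formula of \cite{htn} from unmodified text to arbitrary attacks. The star number of the attack determines, within a factor of two, the false-alarm levels at which the formula is always exact. At all levels, the formula gives the optimal success probability within the sharp factor $c\ge1-\alpha/2$. One token-by-token encoder achieves this factor against all attacks while remaining optimal at the sequence level when the text is not modified.

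\appendix

\section{Proof of Proposition \ref{prop:tree}}\label{app:tree}

At an internal node $v$, abbreviate $r_0=r_{v0}$, $r_1=r_{v1}$, and $\pi=\pi_v$. There are two cases.
\begin{itemize}
\item Case 1: $r_0+r_1<1$. Then $k_v=k_{v0}+k_{v1}$ and $r_v=r_0+r_1$. The values $n_v=k_v,\,k_v+1$ give $\ell=0,\,1$.
\item Case 2: $r_0+r_1\ge1$. Then $k_v=k_{v0}+k_{v1}+1$ and $r_v=r_0+r_1-1$. The values $n_v=k_v,\,k_v+1$ give $\ell=1,\,2$.
\end{itemize}

\textbf{Claim 1:} $n_v=k_v+1$ with probability $r_v$, and $n_v=k_v$ otherwise.

This holds at the root. Assume that it holds at $v$. By \eqref{eq:pi}, the child $v0$ gets an extra slot with probability $r_v\pi=r_0$ in Case 1, and with probability $r_v+(1-r_v)\pi=r_0$ in Case 2. Replacing $\pi$ by $1-\pi$ gives $r_1$ for the child $v1$. This proves the claim. It follows that $\E n_v=\mu(v)$ and $\Pr\{n_v\ge1\}=\min(1,\mu(v))$. Hence $C$ is a codebook and \eqref{eq:node} holds.

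Now fix $A$. For $n\in\{k_v,k_v+1\}$, let $q_v(n)$ be the probability that no slot ends in $A$ when the splitting is started at $v$ with $n$ slots.

\textbf{Claim 2:} For each $v$ there are $a_1,\ldots,a_{k_v},b\in[0,1]$ such that
\[
q_v(k_v)\le\prod_ia_i,\qquad q_v(k_v+1)\le b\prod_ia_i,\qquad\sum_ia_i+r_vb=\mu(v\setminus A).
\]

At a leaf, take all these numbers to be $0$ if the leaf is in $A$, and $1$ otherwise. At an internal node, assume the claim for both children. Let $b_0,b_1$ be their values of $b$, and let $\Pi$ be the product of all the $a_i$ of both children. Put $\bar b=\pi b_0+(1-\pi)b_1$. The two subtrees use independent choices. For $\ell=0,1,2$, the probability of avoiding $A$ is therefore at most $\Pi$, $\Pi\bar b$, and $\Pi b_0b_1$, respectively.

In Case 1, concatenate the lists of the children and take $b=\bar b$. Both inequalities hold, and the identity follows from $r_v\bar b=r_0b_0+r_1b_1$.

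In Case 2, concatenate the lists, append $\bar b$, and take $b=(1-\pi)b_0+\pi b_1$. Both inequalities hold because
\[
\bar b\,b=b_0b_1+\pi(1-\pi)(b_0-b_1)^2\ge b_0b_1 .
\]
Since $b=b_0+b_1-\bar b$, the identity follows from
\[
\bar b+r_vb=(1-r_v)\bar b+r_v(b_0+b_1)=(1-r_1)b_0+(1-r_0)b_1+r_v(b_0+b_1)=r_0b_0+r_1b_1 .
\]
This proves the claim.

At the root, $k_v=T$ and $r_v=0$, so $\sum_ia_i=T(1-P_X(A))$. The arithmetic--geometric mean inequality gives $1-h(A)\le\prod_ia_i\le(1-P_X(A))^T$, which is \eqref{eq:any}.\qed

\section{Proof of Proposition \ref{prop:peel}}\label{app:peel}

Let $\theta_A=\min(1,\alpha/\mu(A))$, with $\theta_A=1$ if $\mu(A)=0$. Then $\theta_A\mu(A)=\min(\alpha,\mu(A))$. Consider the pairs $(n,h')\in\mathbb R^{\cX}\times\mathbb R^{\cA}$ for which some random tuple in $\cX^T$ has expected counts $n$ and hitting probabilities at least $h'$. These pairs form a closed convex set, and we must show that it contains $(\mu,(\theta_A\mu(A))_A)$.

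If it does not, a separating hyperplane gives $g\in\mathbb R^{\cX}$ and $\lambda\in\mathbb R^{\cA}$ such that every tuple $(x_1,\ldots,x_T)$ satisfies
\begin{equation}\label{eq:sep}
\sum_ig(x_i)+\sum_A\lambda_A\one\{x_i\in A\text{ for some }i\}<\langle g,\mu\rangle+\sum_A\lambda_A\theta_A\mu(A).
\end{equation}
Here $\lambda\ge0$, because the coordinates of $h'$ can be decreased without bound. We construct a tuple that violates \eqref{eq:sep}.

Start with $\mu_0=\mu$. Once $x_1,\ldots,x_i$ have been chosen, let $\cA_i$ consist of the sets of $\cA$ containing none of them, and put
\[
\phi_i(x)=g(x)+\sum_{A\in\cA_i:\,x\in A}\lambda_A\theta_A .
\]
For $i=1,\ldots,T$, let $x_i$ maximize $\phi_{i-1}$ over $\cX$. Using Lemma \ref{lem:peel}, choose $\mu_i$ with
\[
0\le\mu_i\le(\mu_{i-1}-\nu_{x_i})_+,\qquad\mu_i(\cX)=T-i .
\]
This is possible because $\mu_{i-1}(\cX)=T-i+1$ and $\nu_{x_i}(\cX)\le s\alpha\le1$. The difference $\mu_{i-1}-\mu_i$ is a probability vector.

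Since $\mu_i\le\mu-\nu_{x_i}$, every $A\in\cA$ containing $x_i$ satisfies $\mu_i(A)\le(1-\theta_A)\mu(A)$. Together with $\theta_A\mu(A)\le\alpha\le1$, this gives
\begin{equation}\label{eq:left}
\theta_A\mu_i(A)\le1-\theta_A\qquad\text{for }A\in\cA_{i-1}\setminus\cA_i .
\end{equation}
Let $\Phi_i=\langle\phi_i,\mu_i\rangle$. By the choice of $x_i$ and \eqref{eq:left},
\begin{align*}
\Phi_{i-1}-\Phi_i&=\langle\phi_{i-1},\mu_{i-1}-\mu_i\rangle+\sum_{A\in\cA_{i-1}\setminus\cA_i}\lambda_A\theta_A\mu_i(A)\\
&\le\phi_{i-1}(x_i)+\sum_{A\in\cA_{i-1}\setminus\cA_i}\lambda_A(1-\theta_A)
=g(x_i)+\sum_{A\in\cA_{i-1}\setminus\cA_i}\lambda_A .
\end{align*}
Sum over $i$ and use $\Phi_T=0$. The left side of \eqref{eq:sep} is then at least $\Phi_0$, which is its right side. This is a contradiction.\qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\textbf{Parts (i) and (ii).} Let $P_X$ be uniform on $N$ texts, where $N$ is a large multiple of $T$, and let $k=\lfloor\alpha N/T\rfloor$. For a bijection $\sigma:\mathbb Z_N\to\cX$, define the arcs $A_i=\sigma(\{i,\ldots,i+k-1\})$. The attack $W_\sigma$ outputs a uniformly chosen one of the $k$ indices $i$ with $x\in A_i$. Since $\mu(A_i)=Tk/N\le\alpha$, this attack has $\Psi=1$ and score
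\[
S_\sigma(C)=\frac1{Tk}\sum_ih(A_i).
\]
A uniform rotation of $T$ equally spaced texts puts at most one entry in each arc. Thus $\beta^*=0$ for every $W_\sigma$.

Now fix any codebook and let $\sigma$ be uniformly random. Each $A_i$ is a uniform $k$-subset, and $C$ has at most $T$ distinct entries. Hence
\[
\E_\sigma S_\sigma(C)\le\frac N{Tk}\Big(1-\prod_{j=0}^{T-1}\Big(1-\frac k{N-j}\Big)\Big).
\]
The right side does not depend on $C$ and tends to $c$ as $N\to\infty$. Choose $N$ so that it is at most $c+\varepsilon$. For the codebook induced by a given encoder, some $\sigma$ has $S_\sigma(C)\le c+\varepsilon$. Proposition \ref{prop:score} then gives (ii).

For (i), let the attack draw $\sigma$ uniformly and output $(\sigma,i)$. It has $\Psi=1$, and every codebook has score $\E_\sigma S_\sigma(C)\le c+\varepsilon$. This attack is essentially the example in \cite[Section 3.3]{bf}.

\textbf{Part (iii).} We adapt Feige's coverage reduction \cite{feige}. As in \cite{fhks}, starting from graph coloring provides solutions with uniform marginals. We use two published results.
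\begin{itemize}
\item For some $\delta>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic \cite{fhks}.
\item If a two-prover one-round game has at most six answers per question and value at most $1-\delta/2$, then its $u$-fold parallel repetition has value at most $\kappa^u$, where $\kappa<1$ depends only on $\delta$ \cite{raz}.
\end{itemize}
In the basic game, the first prover receives a uniform edge and gives distinct colors to its ends. The second receives a uniform end of that edge and must give it the same color. For graphs of the second kind, the value is at most $1-\delta/2$.

In the $u$-fold repetition, the questions are a tuple $e$ of $u$ edges and a coordinatewise incident tuple $v$ of $u$ vertices. Let $\mathcal E$ be the set of edge tuples. Each $v$ is incident with $5^u$ of them. Each $e$ has $6^u$ answers $a$, and every element of $[1:3]^u$ is the restriction $a|_v$ of exactly $2^u$ answers.

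Fix constants $k\ge2$ and $u$ with $5^u\ge k$. The texts are the pairs $(e,a)$, and $P_X$ is uniform. Set $T=\alpha|\mathcal E|$, which is an integer after replacing the graph by a constant number of disjoint copies. An output is a tuple $y=(v,e_1,\ldots,e_k,\omega)$, where the $e_i$ are distinct and incident with $v$, and $\omega:[1:3]^u\to[1:k]$ is any map. Put
\[
A_y=\{(e_i,a):i\in[1:k],\ \omega(a|_v)=i\}.
\]
Then $|A_y|=6^u$ and $\mu(A_y)=\alpha$. Every text lies in $A_y$ for the same number of outputs $y$, which is $|\cY|/|\mathcal E|$ by double counting. Let $W(\cdot\,|x)$ be uniform on these outputs. The instance has polynomial size, and
\begin{equation}\label{eq:avg}
S(C)=\frac1{\alpha|\cY|}\sum_yh(A_y).
\end{equation}

Suppose that the graph has a proper 3-coloring. Permute its colors uniformly and independently in each of the $u$ coordinates. Choose $T$ distinct elements of $\mathcal E$ uniformly, and answer each according to these colorings. Every text appears with probability $\alpha6^{-u}=\mu(x)$, so this is a codebook. All the chosen answers at tuples incident with $v$ have the same restriction to $v$. Hence each $A_y$ contains at most one entry, $h(A_y)=\alpha$, and $\beta^*=0$.

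Suppose instead that the graph is of the second kind. Fix any tuple of $T$ texts, and let $\ell_e$ be the number of its distinct entries with first coordinate $e$. Draw $y$ uniformly. Each $e_i$ is uniform on $\mathcal E$, so $\E\ell_{e_i}\le\alpha\le1$. For $i\ne j$, say that $e_i$ and $e_j$ collide if there are entries $(e_i,a)$ and $(e_j,a')$ with $a|_v=a'|_v$. Without a collision, the probability over $\omega$ that $A_y$ contains no entry is at least $(1-1/k)^{\sum_i\ell_{e_i}}$. By Jensen's inequality,
\begin{equation}\label{eq:cover}
\Pr\{A_y\text{ contains an entry}\}\le1-(1-1/k)^{k\alpha}+\Pr\{\text{some pair collides}\}.
\end{equation}

By Markov's inequality, some $\ell_{e_i}$ exceeds $k^2$ with probability at most $1/k$. Let $p$ be the probability that $e_1$ and $e_2$ collide and $\ell_{e_1},\ell_{e_2}\le k^2$. Consider the following strategy in the repeated game. The first prover answers with a uniformly chosen one of the distinct entries at $e$. The second picks a uniform $e'$ incident with $v$, chooses an entry at $e'$ in the same way, and restricts it to $v$. A prover who finds no entry answers arbitrarily. With probability at least $1/2$ we have $e'\ne e$, and then $(v,e,e')$ is distributed as $(v,e_1,e_2)$. The provers therefore win with probability at least $p/(2k^4)$, so $p\le2k^4\kappa^u$.

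By a union bound, the last term of \eqref{eq:cover} is at most $1/k+k^6\kappa^u$. Taking first $k$ and then $u$ large makes the right side of \eqref{eq:cover} at most $1-e^{-\alpha}+\alpha\varepsilon$. Averaging over the tuples of a codebook and using \eqref{eq:avg} gives $S(C)\le(1-e^{-\alpha})/\alpha+\varepsilon$.\qed

\section{Proof of Proposition \ref{prop:const}}\label{app:const}

For the first attack, take a projective plane of order $s-1$, the extremal example for fractional matchings \cite{furedi}. The texts are its $s^2-s+1$ points and one extra text. The attack sends a point to a uniform line through it and leaves the extra text unchanged. The level sets are the lines and one singleton, so the star number is $s$.

Let $T=s$, put $\mu=\alpha/s$ on every point, and give the remaining mass to the extra text. Every line has $\mu$-mass $\alpha$. If \eqref{eq:hit} holds, then by \eqref{eq:union} no line contains two entries. Any two points lie on a line, so at most one entry is a point. Taking expectations gives $(s^2-s+1)\alpha/s\le1$, that is, $\alpha\le1/(s-1+1/s)$.

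For the second attack, let $\cX=[0:s]$, $\cY=[1:s]$, $W(i|i)=1$, and $W(i|0)=1/s$. The level sets are $\{i\}$ and $\{0,i\}$ for $i\in[1:s]$, so the star number is $s$. Let $\alpha\le2/s\le1/2$ and $\delta=\mu(0)$. If $T=1$, $\delta=0$, or $\delta\ge\alpha$, Construction A already satisfies \eqref{eq:hit}. Otherwise,
\[
s(\alpha-\delta)\le2(1-\delta)\le T(1-\delta)\le T-\delta=\mu([1:s]).
\]
We can therefore choose $b_i$ with $\min(\mu(i),\alpha-\delta)\le b_i\le\mu(i)$ and $\sum_ib_i=T(1-\delta)$.

With probability $1-\delta$, fill all $T$ slots by Construction A with expected counts $b_i/(1-\delta)$. With probability $\delta$, put text $0$ in one slot and fill the other $T-1$ by Construction A with expected counts $(\mu(i)-b_i)/\delta$. This is a codebook. By \eqref{eq:node} and $1-\delta\ge\alpha$,
\begin{align*}
h(\{0,i\})&=\delta+\min(1-\delta,b_i)\ge\min(\alpha,\delta+\mu(i)),\\
h(\{i\})&=\min(1-\delta,b_i)+\min(\delta,\mu(i)-b_i)\ge\min(1-\delta,b_i+\delta,\mu(i))\ge\min(\alpha,\mu(i)).
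\end{align*}
Thus \eqref{eq:hit} holds.\qed

\section{Proofs of Corollaries \ref{cor:class} and \ref{cor:edit}}\label{app:adv}

\textbf{Corollary \ref{cor:class}.} The lower bound is Theorem \ref{thm:conv} applied to each $W\in\mathcal W$. For the upper bounds, consider the joint laws $Q$ of a codebook $C$ and a table $\zeta:\cY\to[0:T]$ with $\Pr\{\zeta(y)\ne0\}\le\alpha$ for all $y$. These laws form a polytope. Interpret $\zeta(y)$ as the decoded slot, and assign messages to slots by the uniform shift $J$. Every message then succeeds with probability
\[
F(Q,W)=\frac1T\,\E_Q\sum_{j,y}W(y|X_j)\one\{\zeta(y)=j\}.
\]
This function is bilinear, so the minimax theorem gives $\max_Q\min_WF=\min_W\max_QF$. If $\alpha\le1/s(W)$ for all $W\in\mathcal W$, the right side is at least $\Psi_0$ by Propositions \ref{prop:score} and \ref{prop:peel}. In general, apply the same argument to the subpolytope in which $C$ has the law of Construction A. There the right side is at least $c\Psi_0$.\qed

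\textbf{Corollary \ref{cor:edit}.} For any scheme and its induced codebook, put
\[
q(x,y)=\frac1T\sum_m\Pr\{X_m=x,\ \gamma(y,Z)=m\}.
\]
Then $q(x,y)\le P_X(x)$ and $\sum_xq(x,y)\le\alpha/T$. Hence $a(x)=\min_{y\in\Gamma(x)}q(x,y)$ is feasible for the linear program. An adversary who sends each $x$ to a minimizing $y$ needs neither the key nor the message, and holds the average success probability to $a(\cX)$. This proves the lower bound.

Conversely, let $a$ be optimal. Add a pseudo-text $*$ of mass $1-a(\cX)$, in the spirit of \cite[Section 6]{htn}, so that $a$ becomes a distribution. Let $A_y=\{x\in\cX:y\in\Gamma(x)\}$. Each text lies in at most $d$ of these sets, so their star number is at most $d$. Moreover, $Ta(A_y)\le\alpha$. By Proposition \ref{prop:peel} and \eqref{eq:union}, the extended distribution has a codebook in which no $A_y$ contains two entries.

Assign messages to slots by a uniform shift. When the assigned slot holds $*$, output a text drawn in proportion to $P_X-a$; this makes the encoder distortionless. Decode $y$ to the message whose entry lies in $A_y$, and to $0$ if there is none. The false-alarm probability at $y$ is $Ta(A_y)\le\alpha$. If the assigned slot holds a real text $x$, every $y\in\Gamma(x)$ is decoded correctly, however the adversary chooses it. This event has probability $a(\cX)$.\qed

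\end{document}
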